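# Response Functions Suffice for Partial Transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for a predictor in an unseen domain require a bound on its risk over every environment consistent with the source data and the causal assumptions. Jalaldoust, Bellot and Bareinboim showed that a finite program over canonical models gives the tight bound. Their proof relies on a discretization theorem for counterfactual distributions and on two further lemmas about domain discrepancies. We give a short proof that uses none of these results: each mechanism is replaced by its response function, and the constraints are checked directly. The theorem concerns models whose latent variables may be dependent, as the original definitions allow. We show that this is essential, since the program can be loose when the latent variables must be independent. For that case we give a corrected program and prove that it is tight.

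## 1 Introduction

A predictor is often deployed in a population from which no data were collected. What can be promised about its performance then depends on which mechanisms this population shares with the ones that were observed. Transportability theory records such knowledge in a selection diagram and asks whether a target quantity is determined by the source distributions [12]. When it is not, one can still ask for its largest possible value.

Jalaldoust, Bellot and Bareinboim [10] call this task *partial transportability*. Their main theorem [10, Thm. 1] states that the largest value is the optimum of a finite program over canonical models, a parameterization that goes back to Balke and Pearl [1, 2]. Their proof, the only one we know, has three stages. It invokes the representation theorem of Zhang, Tian and Bareinboim [16] to replace each domain by a canonical model with the same counterfactual distributions. It then argues that counterfactual equivalence preserves the discrepancies between domains [10, Lem. 2]. Finally, it assembles the domains into a tuple [10, Lem. 3].

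Our observation is that the Balke–Pearl map acts on one mechanism at a time. Equal mechanisms therefore have equally distributed images, and the discrepancies never have to be recovered from counterfactuals. The convexity argument behind [16] is also unnecessary. Its purpose is to keep latent variables independent, which canonical models do not require. The paper contains the following results.

- **Sections 2 & 3.** We prove [10, Thm. 1] from the definitions, with no auxiliary lemma (Thm. 1). The proof covers any number of domains, arbitrary latent spaces, and diagrams that differ across domains. It also carries along independence statements attached to missing bidirected edges.
- **Section 4.** We show that tightness fails if the latent variables must be mutually independent. We then give a tight program for that class (Thm. 2) and deduce the population form of the neural result [10, Thm. 2]. The proof of Thm. 1 does not use this section.

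**Preliminaries.** The set $\mathbf V$ of observed variables is finite, and each $V\in\mathbf V$ has a finite range $\mathrm{supp}_V$. Domains are indexed by $I=\{1,\dots,K,*\}$, where $*$ is the target. Our models are those of [10, Def. 1]; see also [11].

**Definition 1 (Structural causal model).** An SCM $\mathcal M$ consists of latent variables $\mathbf U$ with a joint law $P(\mathbf u)$, together with measurable assignments
$$V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V),\qquad \mathbf{Pa}_V\subseteq\mathbf V,\quad \mathbf U_V\subseteq\mathbf U,$$
whose parent relation is acyclic. Solving the assignments gives the distribution $P^{\mathcal M}(\mathbf v)$. The diagram of $\mathcal M$ has an edge $W\to V$ when $W\in\mathbf{Pa}_V$, and an edge $V\leftrightarrow W$ when $\mathbf U_V\cap\mathbf U_W\ne\emptyset$. $\square$

Edges are read from argument lists, and a function may ignore an argument. The law $P(\mathbf u)$ need not be a product. This freedom is used in [10], whose proof counts canonical models with correlated latent variables as SCMs, and it is explicit in the later paper [9].

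## 2 Compatible Domains and Worst-Case Risk

The unknown in partial transportability is a tuple of SCMs, one for each domain. A small example, which we follow through the paper, shows how the domains constrain one another.

**Example 1 (A cycle of domains).** Let $X,Y$ be binary, and let every domain have the diagram $X\leftrightarrow Y$, with no directed edge. There are three sources. In each of them $X$ and $Y$ are fair bits with $P^i(X\ne Y)=0.1$. The mechanism of $X$ is shared by domains $*,1$ and by domains $2,3$. The mechanism of $Y$ is shared by domains $1,2$ and by domains $3,*$. We want the largest possible target risk $P^*(X\neq Y)$ of the classifier $h(x)=x$. $\square$

**Definition 2 (Compatibility).** A selection diagram $\mathcal G^{\boldsymbol\Delta}$ specifies a diagram $\mathcal G^i$ for each domain and a set $\Delta_{ij}\subseteq\mathbf V$ for each pair of domains. A tuple $(\mathcal M^i)_{i\in I}$ *induces* $\mathcal G^{\boldsymbol\Delta}$ if each $\mathcal M^i$ has diagram $\mathcal G^i$, and every $V\notin\Delta_{ij}$ has the same arguments in domains $i$ and $j$, with
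$$f_V^i=f_V^j,\qquad P^{\mathcal M^i}(\mathbf u_V)=P^{\mathcal M^j}(\mathbf u_V).\tag{1}$$
Given source distributions $P^1,\dots,P^K$, the tuple is *compatible* if in addition $P^{\mathcal M^i}(\mathbf v)=P^i(\mathbf v)$ for $i=1,\dots,K$. $\square$

Variables in $\Delta_{ij}$ are allowed to change, but need not. The *tight upper bound* for a function $\psi:\mathrm{supp}_{\mathbf V}\to\mathbb R$ is the supremum of $\mathbb E_{P^{\mathcal M^*}}[\psi(\mathbf V)]$ over compatible tuples.

One may also want missing bidirected edges to assert independence. To treat several conventions together, we allow each domain a list $\mathcal I^i$ of pairs $(\mathbf A,\mathbf B)$ of subsets of $\mathbf V$. Compatibility then also requires that, in $\mathcal M^i$,
$$(\mathbf U_V)_{V\in\mathbf A}\ \perp\!\!\!\perp\ (\mathbf U_V)_{V\in\mathbf B}\qquad\text{for all }(\mathbf A,\mathbf B)\in\mathcal I^i.\tag{2}$$
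Empty lists give the definitions as printed in [10]. Listing all pairs of variables not joined by a bidirected edge gives the reading of missing edges in [9]. Listing all pairs of disjoint sets with no bidirected edge between them gives the reading in [17].

## 3 Response Functions for Partial Transportability

Once its latent arguments are fixed, a mechanism is a function from parent values to values of $V$. There are finitely many such functions, and a canonical model takes the function itself as the latent variable.

**Definition 3 (Canonical model [1, 10]).** Let $H_V^i$ be the finite set of functions $\mathrm{supp}_{\mathbf{Pa}^i_V}\to\mathrm{supp}_V$, where the parents are those in $\mathcal G^i$. A canonical model $\mathcal N^i$ has latent variables $R_V\in H_V^i$, with joint law $q^i$, and assignments $V\leftarrow R_V(\mathbf{Pa}^i_V)$. $\square$

For $\mathbf r=(r_V)_V$, write $s^i(\mathbf r)$ for the unique solution of the equations $v=r_V(\mathbf{pa}_V^i)$, computed in a topological order of $\mathcal G^i$. Thus $P^{\mathcal N^i}(\mathbf v)=q^i\{\mathbf r:s^i(\mathbf r)=\mathbf v\}$, which is linear in $q^i$.

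**Example 1 (continued).** Neither variable has a parent, so the canonical assignments are $X\leftarrow R_X$ and $Y\leftarrow R_Y$. The data determine $q^1,q^2,q^3$. Eq. (1) asks only that $R_X$ and $R_Y$ each remain fair under $q^*$. Taking $R_Y=1-R_X$ in the target gives risk $1$. $\square$

In general, too, invariance amounts to an equality of marginals.

**Theorem 1 (Tight bounds from canonical models).** *Suppose a compatible tuple exists. Consider the program*
$$\max_{(q^i)_{i\in I}}\ \mathbb E_{P^{\mathcal N^*}}[\psi(\mathbf V)]$$
*subject to*
$$
\begin{aligned}
&\text{(a)}\quad P^{\mathcal N^i}(\mathbf v)=P^i(\mathbf v) && i=1,\dots,K,\\
&\text{(b)}\quad q^i(r_V)=q^j(r_V) && i,j\in I,\ V\notin\Delta_{ij},\\
&\text{(c)}\quad q^i(\mathbf r_{\mathbf A},\mathbf r_{\mathbf B})=q^i(\mathbf r_{\mathbf A})\,q^i(\mathbf r_{\mathbf B}) && i\in I,\ (\mathbf A,\mathbf B)\in\mathcal I^i.
\end{aligned}
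$$
*Feasible points and compatible tuples yield the same set of target distributions. The maximum is attained and equals the tight upper bound for $\psi$.* $\square$

With empty lists, (c) disappears and this is [10, Thm. 1]. The statement there also lets (a) range over $i=*$. We regard this as a misprint, because $P^*$ is unobserved and the worked example in [10] omits that constraint. Our proof is unchanged if the target is counted as observed on both sides.

The proof is in Appendix B.1. It rests on the substitution
$$R_V:=f_V(\,\cdot\,,\mathbf U_V).$$
This leaves the observed variables unchanged, which gives (a). Since $R_V$ is built from $f_V$ and $\mathbf U_V$ alone, Eq. (1) gives (b) and Eq. (2) gives (c).

## 4 Coupled Models for Independent Latent Variables

Many authors, including those of [16], require the latent variables of an SCM to be mutually independent. Call a tuple *independent* if this holds in every domain. Such tuples satisfy all three lists of Section 2, so Thm. 1 gives a valid bound for them. That bound need not be tight within the smaller class.

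**Example 1 (continued).** The four domains of an independent compatible tuple can be realized on one probability space so that shared mechanisms return equal values (Lem. 1 in Appendix B.2). Then
$$X^*=X^1,\qquad Y^1=Y^2,\qquad X^2=X^3,\qquad Y^3=Y^*.$$
If $X^i=Y^i$ in all three sources, these equalities force $X^*=Y^*$. A union bound gives
$$P^*(X\ne Y)\le\sum_{i=1}^3P^i(X\ne Y)=0.3.\tag{3}$$
This is a form of the Bell–CHSH inequality [4, 6].

The value $0.3$ is attained. Take one shared latent variable $(B,J)$, where $B$ is a fair bit and $J$ independently equals $0,1,2,3$ with probabilities $0.7,0.1,0.1,0.1$. Set
$$
\begin{aligned}
X^*=X^1&=B, & Y^1=Y^2&=B\oplus\mathbb 1\{J=1\},\\
X^2=X^3&=B\oplus\mathbb 1\{J\in\{1,2\}\}, & Y^3=Y^*&=B\oplus\mathbb 1\{J\ne0\}.
\end{aligned}
$$
Source $i$ errs exactly when $J=i$, and the target errs exactly when $J\neq0$. The tight bound over independent tuples is therefore $0.3$, whereas the program returns $1$. $\square$

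Hence [10, Thm. 1] is false if it is read with independent latent variables. Adding independence constraints does not repair it, since the example has no missing bidirected edge. Matching the joint law of all response variables shared by two domains does not help either, since no two domains share more than one. The remedy is to make shared response variables equal as random variables.

**Definition 4 (Coupled canonical model).** A *pattern* is a tuple $\tau=(\mathbf C^i)_{i\in I}$ of subsets of $\mathbf V$ such that

- any two distinct members of $\mathbf C^i$ are joined by a bidirected edge in $\mathcal G^i$, and
- $\mathbf C^i\setminus\Delta_{ij}=\mathbf C^j\setminus\Delta_{ij}$ for all $i,j$.

Let $T_V^i$ be the set of patterns with $V\in\mathbf C^i$, so that $T_V^i=T_V^j$ when $V\notin\Delta_{ij}$. A *coupled canonical model* consists of independent variables $W_\tau$, one per pattern, and measurable maps $\rho_V^i$ defining
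$$R_V^i=\rho_V^i\big((W_\tau)_{\tau\in T_V^i}\big)\in H_V^i,\qquad\text{with }\rho_V^i=\rho_V^j\text{ for }V\notin\Delta_{ij}.$$
Its distribution in domain $i$ is the law of $s^i(\mathbf R^i)$. It has *size $d$* if every $W_\tau$ takes values in $\{1,\dots,d\}$. $\square$

A pattern records which observed variables read a given latent variable in each domain.

**Theorem 2 (Tight bounds with independent latent variables).** *Suppose an independent compatible tuple exists, and let $d=(K+1)\,|\mathrm{supp}_{\mathbf V}|$. Independent compatible tuples yield the same target distributions as coupled canonical models of size $d$ that entail $P^1,\dots,P^K$. The maximum of the target expectation of $\psi$ over these models is attained and is the tight upper bound over independent tuples.* $\square$

There are finitely many choices of the maps $\rho_V^i$. For each choice, this is a polynomial program in the laws of the $W_\tau$.

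The same construction applies to neural causal models (NCMs) [15]. An NCM has an independent $U_{\mathbf C}\sim\mathrm{unif}(0,1)$ for each bidirected clique $\mathbf C$, including singletons. It computes $V$ from $\mathbf{Pa}_V$ and $(U_{\mathbf C})_{\mathbf C\ni V}$ by a feed-forward network with parameters $\theta_V$. We allow threshold units and arbitrary width.

**Corollary 1 (Tight bounds from NCMs).** *Let all domains have one diagram, and consider the independent compatible tuples in which each $V$ has the same latent arguments in every domain. Their target distributions are exactly those of the tuples of NCMs that entail $P^1,\dots,P^K$ and satisfy $\theta_V^i=\theta_V^j$ for $V\notin\Delta_{ij}$.* $\square$

This is [10, Thm. 2] at the population level. In Example 1 the neural program has value $0.3$ and the canonical program has value $1$. The two programs of [10] are thus tight for different classes of SCMs.

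## 5 Conclusion

Tightness of the canonical program follows from replacing each mechanism by its response function, with no discretization theorem. The program allows the dependence between two invariant mechanisms to change across domains. Independent latent variables restrict such changes, and a tight bound then comes from coupling all the domains.

## References

[1] A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. *UAI*, 1994.

[2] A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* 92, 1997.

[3] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.

[4] J. S. Bell. On the Einstein Podolsky Rosen paradox. *Physics* 1, 1964.

[5] A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

[6] J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23, 1969.

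[7] A. Fine. Hidden variables, joint probability, and the Bell inequalities. *Phys. Rev. Lett.* 48, 1982.

[8] T. C. Fraser. A combinatorial solution to causal compatibility. arXiv:1902.07091, 2019.

[9] K. Jalaldoust and E. Bareinboim. Adapting, fast and slow: On few-shot transportability of compositions. arXiv:2512.22777, 2025.

[10] K. Jalaldoust, A. Bellot and E. Bareinboim. Partial transportability for domain generalization. *NeurIPS*, 2024. arXiv:2503.23605.

[11] J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.

[12] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. *AAAI*, 2011.

[13] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3, 1957.

[14] D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18, 2018. arXiv:1709.00707.

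[15] K. Xia, K.-Z. Lee, Y. Bengio and E. Bareinboim. The causal-neural connection: Expressiveness, learnability, and inference. *NeurIPS*, 2021.

[16] J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022. arXiv:2110.05690.

[17] Q. Zhao. On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048, 2025.

# Appendix

## A Extended Related Work

**Response functions.** The map $\mathbf U_V\mapsto f_V(\cdot,\mathbf U_V)$ is due to Balke and Pearl [1, 2]. Independence constraints on these variables within one domain appear in [17], in the language of potential outcomes. The multi-domain program is from [10], as is the remark that canonical models are themselves SCMs. Our contribution to Thm. 1 is to show that the explicit map replaces all three lemmas used there.

**Finite latent spaces.** Reducing independent latent variables one at a time by Carathéodory's theorem is the method of Rosset, Gisin and Wolfe [14]. It was developed for causal diagrams in [8, 16]. We use it only in Section 4, where we apply it to all domains together so that shared mechanisms stay shared. Lem. 2 below is Richter's theorem [13], with the standard separation proof (cf. [3]). Encoding finite mechanisms by threshold networks follows [15].

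**Bell inequalities.** Fine [7] showed that a local hidden-variable model amounts to a joint law for the outcomes under all measurement settings. In Example 1, the versions of a mechanism play the role of settings, and constraint (b) is the no-signalling condition. The gap between these two notions is classical. We have not seen its consequence for the program of [10] noted elsewhere.

## B Proofs

### B.1 Proof of Theorem 1

**Validity.** Take a compatible tuple. In domain $i$, define
$$R_V^i:=f_V^i(\,\cdot\,,\mathbf U_V^i)\in H_V^i .$$
This is a random variable, being the finite list of the random variables $f_V^i(\mathbf{pa},\mathbf U_V^i)$. Let $q^i$ be the law of $\mathbf R^i=(R_V^i)_V$.

- The assignments of $\mathcal M^i$ now read $V=R_V^i(\mathbf{Pa}_V^i)$, so $\mathbf V=s^i(\mathbf R^i)$. Hence $P^{\mathcal N^i}=P^{\mathcal M^i}$ for every $i\in I$. This gives (a) and preserves the target distribution.
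- If $V\notin\Delta_{ij}$, then by Eq. (1) the variables $R_V^i$ and $R_V^j$ are the same function of identically distributed arguments. This gives (b).
- Each $R_V^i$ is a function of $\mathbf U_V^i$, and functions of independent variables are independent. So Eq. (2) gives (c).

**Tightness.** Take a feasible point. Its canonical models are SCMs with the prescribed directed edges. They entail the sources by (a) and satisfy Eq. (2) by (c). If $V\notin\Delta_{ij}$, then $V$ has the same parents in both domains, because a compatible tuple exists. Its assignment in both is therefore the same evaluation map $(\mathbf{pa},r)\mapsto r(\mathbf{pa})$. Together with (b), this is Eq. (1).

It remains to supply the bidirected edges. Fix any compatible tuple. For each of its latent variables $U$, create a constant latent variable $\bar U$, and make it an ignored argument of $V$ in $\mathcal N^i$ whenever $U\in\mathbf U_V^i$. The diagram of $\mathcal N^i$ is now exactly $\mathcal G^i$. The added arguments agree in domains $i,j$ when $V\notin\Delta_{ij}$, and constants affect neither distributions nor independence. We obtain a compatible tuple with target distribution $P^{\mathcal N^*}$.

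**Attainment.** The feasible set is nonempty by the first part. It is compact, being defined by polynomial equations in a product of simplices. The objective is continuous, so the maximum is attained. $\blacksquare$

**Remark (Positivity).** In [10], observed distributions are assumed positive. If this is required of both SCMs and canonical models, the two sets of target distributions still coincide, and so do the suprema. If it is required only of the SCMs, the optimum of the program (a)–(b) of [10] is still the least upper bound. That program is linear, so we may mix an optimizer with the feasible point of the true, positive tuple, giving the latter weight $\varepsilon>0$. The mixture is feasible and has a positive target, and its value tends to the optimum as $\varepsilon\to0$.

**Remark (Other conventions).** The equality of the two sets uses only one property of Eq. (2): it survives applying a separate function to each block $\mathbf U_V$. Any condition with this property can replace both Eq. (2) and (c). An example is that, within each domain, the blocks be functions of independent sources placed on bidirected cliques, as for the response variables in [5].

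### B.2 Proof of Theorem 2

We first place all domains on one probability space, and then make that space finite.

**Lemma 1.** *For every independent tuple inducing $\mathcal G^{\boldsymbol\Delta}$, some coupled canonical model has the same distribution in every domain.*

*Proof.* For each latent variable $U$, and each distinct law that $U$ has in some domain, take one copy of $U$ with that law. Make all copies independent. Let $U^i$ be the copy whose law is that of $U$ in $\mathcal M^i$, and put
$$R_V^i:=f_V^i\big(\,\cdot\,,(U^i)_{U\in\mathbf U_V^i}\big).$$
For fixed $i$, the copies $U^i$ have joint law $P^{\mathcal M^i}(\mathbf u)$, since that law is a product. Hence $s^i(\mathbf R^i)$ has law $P^{\mathcal M^i}(\mathbf v)$.

By Defs. 1 and 2, the sets $\mathbf C^i=\{V:U\in\mathbf U_V^i\}$ form a pattern $\tau(U)$. Let $W_\tau$ collect all copies of all $U$ with $\tau(U)=\tau$, and let it be constant if there are none. The $W_\tau$ are independent, and $R_V^i$ is a function $\rho_V^i$ of those with $\tau\in T_V^i$.

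If $V\notin\Delta_{ij}$, Eq. (1) shows that $f_V^i=f_V^j$ and that $U^i,U^j$ are the same copy for every latent argument $U$ of $V$. Thus $\rho_V^i=\rho_V^j$. $\blacksquare$

**Lemma 2 (Richter [13]).** *Let $g$ be a bounded measurable map from a probability space $\Omega$ to $\mathbb R^d$. Then $\mathbb Eg=\sum_{k=1}^d\lambda_k\,g(w_k)$ for some $w_k\in\Omega$ and $\lambda_k\ge0$.*

*Proof.* Choose a set $\Omega_0$ of probability one for which $L=\operatorname{span}g(\Omega_0)$ has least dimension. Then $\mathbb Eg\in L$. Let $C$ be the cone of finite nonnegative combinations of points of $g(\Omega_0)$.

Suppose $\mathbb Eg\notin C$. Separation in the finite-dimensional space $L$ gives a nonzero linear form $\ell$ on $L$ with $\ell\ge0$ on $C$ and $\ell(\mathbb Eg)\le0$. Then $\ell(g)=0$ almost surely, contradicting the minimality of $L$.

So $\mathbb Eg\in C$. Take a representation with the fewest terms. Its vectors are linearly independent, since otherwise subtracting a suitable multiple of a linear relation would remove one term and keep all coefficients nonnegative. It therefore has at most $d$ terms, and we pad it with zero weights. $\blacksquare$

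*Proof of Theorem 2.* Take an independent compatible tuple and apply Lem. 1. The distributions of all the domains are the coordinates of $\mathbb E\Phi$, where
$$\Phi=\big(\mathbb 1\{s^i(\mathbf R^i)=\mathbf v\}\big)_{i\in I,\ \mathbf v\in\mathrm{supp}_{\mathbf V}}\in\mathbb R^d.$$

Fix a pattern $\tau$. Let $g(w)$ be the integral of $\Phi$ over the other latent variables, with $W_\tau$ held at $w$. By independence and Fubini's theorem, $g$ is measurable and $\mathbb Eg(W_\tau)=\mathbb E\Phi$. Lem. 2 gives $\mathbb E\Phi=\sum_{k=1}^d\lambda_kg(w_k)$. Summing the coordinates of any one domain shows that $\sum_k\lambda_k=1$.

Replace $W_\tau$ by an independent variable equal to $k$ with probability $\lambda_k$, and let every map $\rho_V^i$ read $k$ as $w_k$. This preserves $\mathbb E\Phi$, the equalities $\rho_V^i=\rho_V^j$, and the other latent variables. Doing so for each of the finitely many patterns gives a model of size $d$.

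Conversely, a coupled canonical model defines an independent tuple through $f_V^i(\mathbf{pa},\mathbf w)=\rho_V^i(\mathbf w)(\mathbf{pa})$, and this tuple satisfies Eq. (1). By the definition of a pattern, its bidirected edges in domain $i$ belong to $\mathcal G^i$. Every bidirected edge of $\mathcal G^i$ occurs, because it comes from a latent variable $U$ of the tuple assumed to exist, and hence from the pattern $\tau(U)$. The tuple is thus compatible whenever the model entails the sources.

Finally, at size $d$ there are finitely many choices of the maps. For each choice, the laws of the $W_\tau$ that match the sources form a compact set on which the objective is continuous. At least one of these sets is nonempty, so the maximum is attained. $\blacksquare$

### B.3 Proof of Corollary 1

Every tuple of NCMs in the statement is an independent compatible tuple of the stated kind.

Conversely, take such a tuple of SCMs. Every pattern $\tau(U)$ has the form $(\mathbf C,\dots,\mathbf C)$, so we may discard the other patterns. The preceding proof then leaves one variable $W_{\mathbf C}\in\{1,\dots,d\}$ per clique. If its probabilities are $\lambda_1,\dots,\lambda_d$, realize it as
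$$W_{\mathbf C}=1+\sum_{k<d}\mathbb 1\{U_{\mathbf C}\ge\lambda_1+\dots+\lambda_k\}.$$

Code the observed values as integers. In the network for $V$, a first threshold layer computes these indicators for all $\mathbf C\ni V$. It also computes $\mathbb 1\{Z\ge z\}$ for every parent $Z$ and value $z$. These bits determine $V$. A second layer has one threshold unit recognizing each bit string, and a linear output returns the corresponding value. The weights depend only on $\rho_V^i$ and on the laws of the $W_{\mathbf C}$, which are common to all domains. Hence $\theta_V^i=\theta_V^j$ for $V\notin\Delta_{ij}$. $\blacksquare$

## C Limitations

All results assume finite observed ranges and exactly known source distributions. We do not address estimation from finite samples or the convergence of gradient methods. The programs can be very large, and the program of Thm. 2 is in general nonconvex.
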